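# Near Optimal Projection by Thresholding: Signal Recovery with Gabor, Wavelet and Fourier Dictionaries of Arbitrary Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Signal space methods recover a signal that is sparse in a coherent dictionary, provided that an efficient near optimal projection is available. For the highly redundant dictionaries that motivated these methods, this has remained an assumption. We remove it for every dictionary of exponentials under a separable log-concave window. The class contains Gaussian Gabor dictionaries, rational wavelets at all scales and shifts, and multidimensional damped sinusoids. We show that every combination of $k$ such atoms is compressible in one explicit frame, however close the atoms are and however much they cancel. Thresholding in this frame is therefore near optimal up to an arbitrarily small additive term, and signal space IHT converges under a restricted isometry condition alone. A convex program recovers all these signals stably, and exactly in the absence of noise, from $O(k\log(ed/k))$ random measurements. We also obtain denoising at the rate known for an orthonormal basis, and recovery of multidimensional exponential sums from $k\,\mathrm{polylog}(d)$ samples with no frequency separation.**

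## I. Introduction

Let $\mathbf y=\mathbf M\mathbf x_0+\mathbf e$ be $m$ noisy linear measurements of a signal $\mathbf x_0=\mathbf D\boldsymbol\alpha_0\in\mathbb C^d$, where $\boldsymbol\alpha_0$ has at most $k$ non-zero entries. When small groups of atoms of $\mathbf D$ are almost dependent, $\boldsymbol\alpha_0$ cannot be estimated stably, but $\mathbf x_0$ can. Candès, Eldar, Needell and Randall [3] introduced the $\mathbf D$-RIP to express this. Their motivating examples were the oversampled DFT, Gabor frames, redundant wavelets, curvelets and concatenations.

The difficulty is computational. Signal space CoSaMP [2] and the signal space iterative hard thresholding (SSIHT) of Giryes and Elad [1] both need a near optimal projection onto the sparse signals. The authors of [1] suggest that non-trivial examples exist. They also observe that thresholding works in experiments, although it has no guarantee outside the unitary case. Later signal space results again assume such projections, or restrict the correlations between atoms [4]. For arbitrary dictionaries, there is an efficient approximate estimator when the support is random [5].

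Another route is to use guarantees in terms of the analysis coefficients $\mathbf D^*\mathbf x_0$ [3], [6]. These coefficients are easily bounded in terms of $\boldsymbol\alpha_0$. However, $\|\boldsymbol\alpha_0\|_2/\|\mathbf x_0\|_2$ is unbounded, as high order differences of nearby atoms show. What is needed is a Bernstein inequality, which bounds the $\ell_1$-norm of the analysis coefficients by $C\sqrt k\|\mathbf x_0\|_2$. Its constant is the localization factor of [7], and such inequalities can fail for redundant frames [8].

In this work we prove a Bernstein inequality, and a much stronger tail bound, for a large class of dictionaries and a frame built for each. No separation, incoherence or randomness of the signal is assumed. The constants do not depend on the number of atoms, which may be infinite.

The closest results concern sums of exponentials.

- Hankel matrix completion [9] requires an incoherence condition.
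- In one dimension, [10] needs no separation. It uses $O(k\log^2d)$ Gaussian measurements that are reweighted to match the Hankel structure.
- The one-dimensional interpolation methods of [11], [12] need no separation either. They run in sublinear time, and [12] uses about $k^4$ samples.
- Ostrovskii [13] denoises one-dimensional exponential sums within a polylogarithmic factor of the minimax rate.

To our knowledge, no guarantee of the optimal order for all sparse signals was available for Gabor dictionaries of arbitrary redundancy, or for multidimensional exponentials.

Passing from the rank of a Hankel matrix to the decay of expansion coefficients is a classical idea. See Peller [14] for rational functions, Rochberg [15] for an interval, and Janson, Peetre and Rochberg [16] for the Gaussian weight. These works yield continuous relatives of our inequality (8). The new ingredient here is a weighted Hankel matrix that is controlled by the ordinary $\ell_2$-norm on a finite grid, uniformly over all log-concave windows.

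Section II defines the models and Section III presents the algorithms. Section IV gives their guarantees, and Section V treats denoising and sampling.

## II. Preliminaries

Signals are indexed by a grid $\{1,\dots,d_1\}\times\dots\times\{1,\dots,d_a\}$ with $d$ points, and $1\le k\le d$. The letters $C,c$ denote positive constants that depend only on the number of axes $a$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The operator $H_s$ keeps the $s$ entries of largest modulus.

*Definition 2.1 ([3]):* The $\mathbf D$-RIP constant $\delta_s^{\mathbf D}$ of $\mathbf M$ is the least $\delta$ such that
$$\big|\|\mathbf M\mathbf z\|^2-\|\mathbf z\|^2\big|\le\delta\|\mathbf z\|^2$$
for every combination $\mathbf z$ of at most $s$ columns of $\mathbf D$.

For any fixed dictionary with $n\ge s$ columns, a normalized Gaussian or Bernoulli matrix with $m\ge C\delta^{-2}s\log(en/s)$ rows has $\delta_s^{\mathbf D}\le\delta$ with probability at least $1-2e^{-c\delta^2m}$ [3]. For complex atoms, apply this to their real and imaginary parts.

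*Definition 2.2:* A *window* is a product $w(t)=w_1(t_1)\cdots w_a(t_a)$ of positive sequences with concave logarithms. The model $\Sigma_k(w)$ is the closure of the set of signals
$$x(t)=w(t)\sum_{q=1}^k c_q\,e^{\zeta_q\cdot t},\qquad c_q\in\mathbb C,\quad\zeta_q\in\mathbb C^a. \tag{1}$$

Taking the closure adds polynomial factors. For $a=1$, a polynomial of degree $r-1$ times an exponential counts as $r$ terms.

Suppose that every atom of $\mathbf D$ lies in $\mathbf U\Sigma_r(w)$, where $\mathbf U^*\mathbf U=\mathbf I$. Then every $k$-sparse signal lies in $\mathbf U\Sigma_{rk}(w)$, and our results apply with $rk$ and $\mathbf M\mathbf U$ in place of $k$ and $\mathbf M$. This covers the following dictionaries.

1. *Gabor.* The atoms are $e^{-\|t-u\|^2/2\sigma^2+\mathrm i\theta\cdot t}$, with any fixed width $\sigma$ and all $u,\theta\in\mathbb R^a$. Here $w(t)=e^{-\|t\|^2/2\sigma^2}$ and $r=1$. Real atoms have $r=2$, and Hermite windows of fixed order have bounded $r$.
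2. *Rational wavelets.* Let $\psi$ be a rational mother wavelet of degree $r$, such as a Cauchy or Poisson wavelet. Its periodized, band-limited dilates and shifts have Fourier coefficients $\hat\psi(\sigma\nu)e^{-\mathrm iu\nu}$, $1\le|\nu|\le d_1$, for all $\sigma>0$ and $u\in\mathbb R$. On each half-line $\hat\psi$ is an exponential polynomial. Take $w\equiv1$ and treat the sign of $\nu$ as a second axis of length two.
3. *Shifts of a filter.* The atoms are all real shifts of a filter whose magnitude response is log-concave on its band. The DFT and the phase response are absorbed in $\mathbf U$.
4. *Fourier.* The atoms are all damped and undamped sinusoids in $a$ variables, with $w\equiv1$ or with a log-concave taper.

Concatenations are handled by a second model.

*Definition 2.3:* Let $a=1$. A signal belongs to $\Gamma_k$ if the grid can be partitioned into intervals such that its restriction to the $i$-th interval lies in $\Sigma_{k_i}(1)$, with $\sum_ik_i\le k$. The partition is unknown.

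Consider atoms made of boundedly many pieces, each an exponential polynomial of bounded order. Examples are spikes, sinusoids, spline wavelets, and Gabor atoms with Hann or Hamming windows of any length and position. A combination of $k$ such atoms has $O(k)$ pieces of order $O(k)$, so it lies in $\Gamma_{O(k^2)}$. If only spline atoms of bounded degree are used, as in the undecimated Haar dictionary, it lies in $\Gamma_{O(k)}$.

*Definition 2.4:* A map $\Pi$ is a $(K,\varepsilon)$-near optimal projection for a model if
$$\|\mathbf z-\Pi\mathbf z\|\le K\big(\|\mathbf z-\mathbf x\|+\varepsilon\|\mathbf x\|\big) \tag{2}$$
for all $\mathbf z\in\mathbb C^d$ and all $\mathbf x$ in the model.

Our projection relaxes the one in [1] in three ways. It has the additive term in (2), it uses polylogarithmically more atoms, and it takes them from an auxiliary frame. The guarantee in [1] also requires $(K^2-1)\|\mathbf M\|^2<K^2$, which forces $K$ close to one when $m\ll d$. No such condition is needed below.

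## III. The Algorithms

We describe the constructions for $a=1$ and then take tensor products.

### A. The frame

Let $\varphi=\log_2w$. Call an interval *flat* if on it $\varphi$ exceeds the chord joining its end values by at most $1$. Put $t_1=1$. Let $t_{j+1}$ be the first $t\le d$ for which $\{t_j,\dots,t\}$ is not flat, or $d+1$ if there is none. The *pieces* $J_j=\{t_j,\dots,t_{j+1}-1\}$ are flat and partition the grid.

For $t\in J_j$, with $\chi_j$ the chord of $\varphi$ over $J_j$, set
$$B(t)=2^{\varphi(t)-\chi_j(t)}\in[1,2],\qquad\omega_-(t)=t-t_j+1,\qquad\omega_+(t)=t_{j+1}-t.$$
Let $\mathbf B$ be the diagonal matrix with entries $B(t)$.

Fix a function $\beta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and satisfies $\beta(u)^2+\beta(1-u)^2=1$ and $|\beta^{(q)}|\le C^{q+1}(q!)^2$. A standard choice on $[0,1]$ is $\sin\big(\frac\pi2c\int_0^ue^{-1/(v(1-v))}dv\big)$, where $c$ normalizes the integral.

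For a piece $J_j$ with $N$ points and $l\in\mathbb Z$, let $\ell=(N+1)2^{-|l|-1}$. Place a knot at $u_l=t_j-1+\ell$ if $l\le0$, and at $u_l=t_{j+1}-\ell$ if $l>0$. The *bell* with index $\lambda=(j,l)$ is
$$g_\lambda(t)=\beta\Big(\frac{t-u_{l-1}}{u_l-u_{l-1}}\Big)\,\beta\Big(\frac{u_{l+1}-t}{u_{l+1}-u_l}\Big).$$
Then $\sum_\lambda g_\lambda^2=1$ on the grid. Bells with $\ell\le1/2$ vanish on the grid and are discarded. At most $2\log_2(d+1)+1$ values of $l$ remain.

For each remaining bell let $P=\lceil2\ell\rceil+1$, so that $2\ell<P<6\ell$. The columns of $\boldsymbol\Phi$ are
$$P^{-1/2}g_\lambda(t)\,e^{2\pi\mathrm i\theta t/P},\qquad\theta=0,\dots,P-1. \tag{3}$$
Each bell is supported on an interval shorter than $P$. Parseval's identity therefore gives $\boldsymbol\Phi\boldsymbol\Phi^*=\mathbf I$, as in [17]. A piece contributes at most $9(N+1)\le18N$ columns.

For $a>1$, let $\boldsymbol\Phi$ and $\mathbf B$ be the Kronecker products over the axes. The analysis and synthesis operators are
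$$\boldsymbol\Omega=\boldsymbol\Phi^*\mathbf B^{-1},\qquad\boldsymbol\Psi=\mathbf B\boldsymbol\Phi.$$
They satisfy $\boldsymbol\Psi\boldsymbol\Omega=\mathbf I$, $\|\boldsymbol\Omega\|\le1$ and $\|\boldsymbol\Psi\|\le2^a$. The frame has $n\le18^ad$ elements, and the FFT applies it in $O(d\log d)$ operations.

### B. SSIHT with thresholding

For $\Sigma_k(w)$, let the library $\mathcal F$ consist of the single frame $\boldsymbol\Phi$. For $\Gamma_k$, put $\mathbf B=\mathbf I$ and let $\mathcal F$ contain one frame for each partition into intervals: the direct sum of the frames built on these intervals with $w\equiv1$. Define
$$\Pi_s\mathbf z=\mathbf B\boldsymbol\Phi\mathbf c,\quad\text{where }(\boldsymbol\Phi,\mathbf c)\text{ minimizes }\|\boldsymbol\Phi^*\mathbf B^{-1}\mathbf z-\mathbf c\|\text{ over }\boldsymbol\Phi\in\mathcal F,\ \|\mathbf c\|_0\le s. \tag{4}$$

For $\Sigma_k(w)$ this is plain thresholding, $\Pi_s\mathbf z=\boldsymbol\Psi H_s(\boldsymbol\Omega\mathbf z)$. For $\Gamma_k$ it is a best basis search in the spirit of [18]. The retained energy is additive over intervals, so dynamic programming over the last cut and the number of coefficients used solves (4) in polynomial time.

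**Algorithm 1** SSIHT with thresholding

> **Require:** $\mathbf M$, $\mathbf y$, $s$. Set $\hat{\mathbf x}^0=\mathbf 0$.
>
> **for** $i=1,2,\dots$ **do**
>
> $\quad$ Gradient step: $\mathbf z=\hat{\mathbf x}^{i-1}+\mathbf M^*(\mathbf y-\mathbf M\hat{\mathbf x}^{i-1})$.
>
> $\quad$ Projection step: $\hat{\mathbf x}^i=\Pi_s\mathbf z$.

### C. The lifted program

For $a=1$ and grid points $\xi,\eta$ of equal parity, put $t=(\xi+\eta)/2$ and
$$(L_\pm\mathbf x)(\xi,\eta)=\frac{\kappa(\xi,\eta)\,x(t)}{(\omega_\pm(\xi)\,\omega_\pm(\eta))^{1/4}},\qquad\kappa(\xi,\eta)=\frac{\sqrt{w(\xi)w(\eta)}}{w(t)}. \tag{5}$$
The other entries are zero. Let $L\mathbf x$ be the block diagonal matrix with blocks $L_-\mathbf x$ and $L_+\mathbf x$. For $a>1$, extend linearly the rule
$$L(\mathbf x_1\otimes\dots\otimes\mathbf x_a)=L_1\mathbf x_1\otimes\dots\otimes L_a\mathbf x_a, \tag{6}$$
where $L_1,\dots,L_a$ belong to the axes. With $C_1=2^{a+1}(16\pi)^{a/2}$, our second estimator is
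$$\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf x}\ \|L\mathbf x\|_*+4C_1\sqrt k\,\|\mathbf y-\mathbf M\mathbf x\|. \tag{7}$$
This is a semidefinite program of polynomial size. It does not use the noise level.

## IV. Algorithms Guarantees

The first theorem says that synthesis sparsity implies analysis compressibility.

*Theorem 4.1:* For every window $w$ and every $\mathbf x\in\Sigma_k(w)$,
$$\|\boldsymbol\Omega\mathbf x\|_1\le C\sqrt k\,\|\mathbf x\|. \tag{8}$$
Moreover, if $0<\varepsilon<1$ and $s\ge Ck\log^{4a}(2d/\varepsilon)$, then
$$\|\boldsymbol\Omega\mathbf x-H_s(\boldsymbol\Omega\mathbf x)\|\le\varepsilon\|\mathbf x\|. \tag{9}$$

*Theorem 4.2:* Let the model be $\Sigma_k(w)$ or $\Gamma_k$, and let $0<\varepsilon<1$ and $s\ge Ck\log^{4a}(2d/\varepsilon)$. Then $\Pi_s$ is a $(\|\mathbf B\|,\varepsilon)$-near optimal projection.

Let $\mathbf E$ collect the distinct columns of $\mathbf B\boldsymbol\Phi$ and $\mathbf B^{-1}\boldsymbol\Phi$ over $\boldsymbol\Phi\in\mathcal F$. If $\delta_{4s}^{\mathbf E}\le2^{-a-2}$, then for every $\mathbf x_0$ in the model and every $\mathbf e$, Algorithm 1 satisfies
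$$\|\hat{\mathbf x}^i-\mathbf x_0\|\le(2^{-i}+\varepsilon)\|\mathbf x_0\|+6\cdot2^a\|\mathbf e\|. \tag{10}$$

*Theorem 4.3:* If $\delta_s^{\boldsymbol\Psi}\le1/2$ for some $s\ge Ck$, then for every $\mathbf x_0\in\Sigma_k(w)$ and every $\mathbf e$, the estimator (7) satisfies
$$\|\hat{\mathbf x}-\mathbf x_0\|\le8\|\mathbf e\|. \tag{11}$$
In particular, $m\ge Ck\log(ed/k)$ Gaussian or Bernoulli measurements suffice, with probability at least $1-2e^{-cm}$.

The count in Theorem 4.3 has the same order as for an orthonormal basis, which is a special case of the model. In Theorem 4.2, $\|\mathbf B\|\le2^a$ always, and $\|\mathbf B\|=1$ for $w\equiv1$ and for $\Gamma_k$. The dictionary $\mathbf E$ has $O(d)$ columns for $\Sigma_k(w)$ and $O(d^3)$ for $\Gamma_k$. Thus Algorithm 1 needs $O(s\log(2d))$ random measurements.

The proofs rest on two lemmas. The first shows that $L$ is bounded and sends atoms to matrices of bounded rank. The second obtains the diagonal matrix of frame coefficients from $L\mathbf x$ by left and right multiplications. Cancellation between atoms is then harmless, because it cannot increase rank.

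*Lemma 4.4:* Let $a=1$. Then $\operatorname{rank}L\mathbf x\le4k$ for $\mathbf x\in\Sigma_k(w)$. For any $\mathbf x\in\mathbb C^d$ and integer $p\ge0$, the entries of $L\mathbf x$ with $\xi\in J_j$, $\eta\in J_{j'}$ and $|j-j'|\ge p$ have total squared modulus at most $16\pi\,2^{-p}\|\mathbf x\|^2$. In particular, $\|L\mathbf x\|_F^2\le16\pi\|\mathbf x\|^2$.

*Proof:* If $x(t)=w(t)e^{\zeta t}$, then (5) is a function of $\xi$ times a function of $\eta$ on each parity class. Two parities and two signs give rank at most four. Rank is subadditive and does not increase in a limit, which proves the first claim.

Let $\Delta(u)=2\varphi(u)-\varphi(u-1)-\varphi(u+1)\ge0$. For grid points $\xi<\eta$, the height of $\varphi$ above its chord at $t\in[\xi,\eta]$ is
$$\sum_{\xi<u<\eta}\frac{(\min(t,u)-\xi)(\eta-\max(t,u))}{\eta-\xi}\,\Delta(u).$$
This is at most
$$V(\xi,\eta):=\sum_{\xi<u<\eta}\min(u-\xi,\eta-u)\,\Delta(u),$$
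and at the midpoint it equals $V(\xi,\eta)/2$. Hence $\kappa(\xi,\eta)^2=2^{-V(\xi,\eta)}$. Also $V(t_j,t_{j+1})>1$ whenever $t_{j+1}\le d$, since that interval is not flat.

Let $\xi\in J_j$ and $\eta\in J_{j'}$ with $j<j'$. Then $[\xi,\eta]$ contains the intervals $[t_q,t_{q+1}]$ for $j<q<j'$. Their interiors are disjoint, so a termwise comparison gives $V(\xi,\eta)\ge j'-j-1$. By symmetry, and since $\kappa\le1$, in all cases
$$\kappa(\xi,\eta)^2\le2^{1-|j-j'|}. \tag{12}$$

Fix $t$ and a sign, and write $\omega=\omega_\pm$. The weight of $|x(t)|^2$ in $\|L_\pm\mathbf x\|_F^2$ is
$$\sum_{\xi+\eta=2t}\kappa(\xi,\eta)^2\,(\omega(\xi)\omega(\eta))^{-1/2}.$$
As $\xi$ increases, $\eta$ decreases. Therefore each value of $j-j'$ occurs for at most one pair of pieces. Within one pair, $S=\omega(\xi)+\omega(\eta)$ is constant and $\omega(\xi)$ takes distinct values. By convexity,
$$\sum_{q=1}^{S-1}\frac1{\sqrt{q(S-q)}}\le\int_0^S\frac{du}{\sqrt{u(S-u)}}=\pi.$$
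By (12), the pairs with $|j-j'|\ge p$ contribute at most $2\pi\sum_{q\ge p}2^{1-q}=8\pi2^{-p}$. Summing over $t$ and the two signs completes the proof. □

Write $\boldsymbol\Omega_\lambda\mathbf x\in\mathbb C^P$ for the coefficients belonging to the bell $\lambda$.

*Lemma 4.5:* Let $a=1$. There are coordinate projections $\mathbf Q_\lambda$, and matrices $\mathbf A_{\lambda,b},\mathbf A'_{\lambda,b}$ of norm at most $\gamma_b=Ce^{-c\sqrt b}$, such that for all $\mathbf x\in\mathbb C^d$
$$\operatorname{diag}(\boldsymbol\Omega_\lambda\mathbf x)=\sum_{b\ge1}\mathbf A_{\lambda,b}\,\mathbf Q_\lambda(L\mathbf x)\mathbf Q_\lambda\,\mathbf A'_{\lambda,b}. \tag{13}$$
Moreover $\sum_\lambda\mathbf Q_\lambda\preceq4\mathbf I$, and $\mathbf Q_{(j,l)}$ selects only indices in $J_j$.

*Proof:* Fix $\lambda=(j,l)$ and write $g=g_\lambda$. Use the sign $-$ if $l\le0$ and $+$ otherwise, and let $\omega$ be the corresponding function $\omega_\pm$, extended affinely from $J_j$ to the real line.

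On the support of $g$ we have $\omega\in[\ell/2,2\ell]$ if $l\ne0$, and $\omega\in[\ell/2,3\ell/2]$ if $l=0$. Let $I$ be the set of integers within distance $\ell/4$ of this support. Then $I\subset J_j$, and $\ell/4\le\omega\le9\ell/4$ on $I$. Let $\mathbf Q_\lambda$ select $I$ in the block of the chosen sign. Since $\ell$ changes by factors of two, each index is selected at most four times.

Put $\mathbf x'=\mathbf B^{-1}\mathbf x$. Let $\tilde g$ and $\tilde f$ be the $P$-periodizations of $g$ and $gx'$. Since $P>2\ell$, they agree with $g$ and $gx'$ on $I$. Define the $P\times P$ matrix
$$\mathbf Y(p,p')=P^{-1/2}\tilde f(p+p'),\qquad0\le p,p'<P.$$
If $\mathbf F$ is the unitary DFT matrix, a direct summation gives
$$\mathbf F\mathbf Y\mathbf F^T=\operatorname{diag}(\boldsymbol\Omega_\lambda\mathbf x). \tag{14}$$

We now assemble $\mathbf Y$ from submatrices of $L\mathbf x$. Let $h=\lfloor\ell/8\rfloor+1$. Since $P\le18h$, the index square splits into at most $18^2$ rectangular tiles with sides at most $h$.

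Consider a tile with first entry $(p_0,p_0')$ on which $\tilde g(p+p')$ is not identically zero. Choose an integer $t_0\equiv p_0+p_0'\pmod P$ such that $\{t_0,\dots,t_0+2h-2\}$ meets the support of $g$. This set lies in $I$, because $2h-2\le\ell/4$. On the tile define
$$\mathbf Z(p_0+q,\,p_0'+q')=P^{-1/2}x'(t_0+q+q').$$
Put $\mathbf Z=0$ on the remaining tiles. Then $\mathbf Y(p,p')=\tilde g(p+p')\,\mathbf Z(p,p')$ everywhere.

The points $\xi=t_0+2q$ and $\eta=t_0+2q'$ lie in $I$, have equal parity, and have midpoint $t=t_0+q+q'$. Since $\chi_j$ is affine, $\kappa(\xi,\eta)x(t)=\sqrt{B(\xi)B(\eta)}\,x'(t)$. Thus
$$P^{-1/2}x'(t)=\rho(\xi)\,(L_\pm\mathbf x)(\xi,\eta)\,\rho(\eta),\qquad\rho=(\omega/P)^{1/4}B^{-1/2}\le2.$$
So $\mathbf Z$ is a sum of at most $18^2$ terms $\mathbf R\,\mathbf Q_\lambda(L\mathbf x)\mathbf Q_\lambda\mathbf R'$, where $\mathbf R,\mathbf R'$ are independent of $\mathbf x$ and have norm at most $2$.

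Finally, $g=G(\omega/\ell)$, where $G$ is one of two fixed compactly supported functions with $|G^{(q)}|\le C^{q+1}(q!)^2$. Repeated integration by parts gives $|\hat G(v)|\le Ce^{-c\sqrt{|v|}}$. Since $2<P/\ell<6$,
$$\tilde g(t)=\sum_{\nu\in\mathbb Z}\hat g_\nu e^{2\pi\mathrm i\nu t/P},\qquad|\hat g_\nu|\le Ce^{-c\sqrt{|\nu|}}.$$
Hence $\mathbf Y=\sum_\nu\hat g_\nu\mathbf W^\nu\mathbf Z\mathbf W^\nu$, where $\mathbf W=\operatorname{diag}(e^{2\pi\mathrm ip/P})$. Substitute this into (14), enumerate the pairs (tile, $\nu$) by increasing $|\nu|$, and put a square root of $\hat g_\nu$ in each outer factor. This gives (13). □

*Proof of Theorem 4.1:* Under (6), ranks on product vectors multiply, and so do the norms of the maps. Each term of (1) is a product vector, so Lemma 4.4 gives
$$\operatorname{rank}L\mathbf x\le4^ak\quad(\mathbf x\in\Sigma_k(w)),\qquad\|L\mathbf h\|_F\le(16\pi)^{a/2}\|\mathbf h\|\quad(\mathbf h\in\mathbb C^d). \tag{15}$$
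Taking Kronecker products in (13) gives the same identity for general $a$, with $\sum_b\|\mathbf A_{\lambda,b}\|\|\mathbf A'_{\lambda,b}\|\le C$ and $\sum_\lambda\mathbf Q_\lambda\preceq4^a\mathbf I$.

For unit vectors $\mathbf u,\mathbf v$, Cauchy–Schwarz gives $\sum_\lambda\|\mathbf Q_\lambda\mathbf u\|\|\mathbf Q_\lambda\mathbf v\|\le4^a$. By the singular value decomposition, $\sum_\lambda\|\mathbf Q_\lambda\mathbf X\mathbf Q_\lambda\|_*\le4^a\|\mathbf X\|_*$ for every matrix $\mathbf X$. Taking nuclear norms in (13) and summing over $\lambda$ yields
$$\|\boldsymbol\Omega\mathbf h\|_1\le C_2\|L\mathbf h\|_*\qquad(\mathbf h\in\mathbb C^d), \tag{16}$$
with $C_2$ depending only on $a$. Together with (15), this proves (8).

For (9), first let $a=1$ and fix positive integers $p,b_0$. Put two bells in the same class if they have the same $l$ and the same $j$ modulo $p$. For each class form the block matrix whose $(\lambda,\lambda')$ block is
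$$\sum_{b\le b_0}\mathbf A_{\lambda,b}\,\mathbf Q_\lambda(L\mathbf x)\mathbf Q_{\lambda'}\,\mathbf A'_{\lambda',b}.$$
For each $b$, these blocks form the product of a block column, $L\mathbf x$ and a block row. The class matrix therefore has rank at most $b_0\operatorname{rank}L\mathbf x$. Let $\tilde L\mathbf x$ be the direct sum of the class matrices.

Compare $\tilde L\mathbf x$ with $\operatorname{diag}(\boldsymbol\Omega\mathbf x)$, with the coefficients ordered by class.

- By (13), the error in a diagonal block is at most $\big(\sum_{b>b_0}\gamma_b^2\big)\|\mathbf Q_\lambda(L\mathbf x)\mathbf Q_\lambda\|_F$.
- An off-diagonal block has Frobenius norm at most $C\|\mathbf Q_\lambda(L\mathbf x)\mathbf Q_{\lambda'}\|_F$, and it involves pieces whose indices differ by at least $p$.

Each entry of $L\mathbf x$ occurs in at most $16$ of these submatrices. By Lemma 4.4, for all $\mathbf x\in\mathbb C^d$,
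$$\|\tilde L\mathbf x-\operatorname{diag}(\boldsymbol\Omega\mathbf x)\|_F\le C\big(e^{-c\sqrt{b_0}}+2^{-p/2}\big)\|\mathbf x\|. \tag{17}$$

Now let $a$ be arbitrary. On each axis choose $p=O(\log(2/\varepsilon))$ and $b_0=O(\log^2(2/\varepsilon))$ so that the factor in (17) is at most $\varepsilon/2a$. There are $O(p\log(2d))$ classes, so a one-dimensional atom is sent to a matrix of rank $O(\log^4(2d/\varepsilon))$.

Let $\tilde L$ be the tensor product of these maps. On each axis $\operatorname{diag}\circ\,\boldsymbol\Omega$ has norm at most one. Hence $\tilde L$ differs from $\operatorname{diag}\circ\,\boldsymbol\Omega$ by at most $(1+\varepsilon/2a)^a-1\le\varepsilon$ in norm. For $\mathbf x\in\Sigma_k(w)$ we have $\operatorname{rank}\tilde L\mathbf x\le Ck\log^{4a}(2d/\varepsilon)\le s$. By the Eckart–Young theorem, the Frobenius distance from $\operatorname{diag}(\mathbf c)$ to the matrices of rank at most $s$ is $\|\mathbf c-H_s\mathbf c\|$. This proves (9). □

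The convergence argument in the next proof follows the usual one for IHT on a union of subspaces [1], [19]. See also [6] for thresholding in a tight frame.

*Proof of Theorem 4.2:* A prime denotes multiplication by $\mathbf B^{-1}$. Let $\mathbf x_0$ lie in the model, and put $\eta=\varepsilon\|\mathbf x_0\|/(C'\sqrt d)$ for a large constant $C'$. By (9), there are $\boldsymbol\Phi_0\in\mathcal F$ and an $s$-sparse $\mathbf c_0$ with
$$\|\boldsymbol\Phi_0^*\mathbf x_0'-\mathbf c_0\|\le\eta.$$
For $\Gamma_k$, this follows by applying (9) on each non-zero interval and adding the squared errors.

Every $\boldsymbol\Phi\in\mathcal F$ satisfies $\boldsymbol\Phi\boldsymbol\Phi^*=\mathbf I$. Hence, for all $\mathbf v$ and $\mathbf c$,
$$\|\boldsymbol\Phi^*\mathbf v-\mathbf c\|^2=\|\mathbf v-\boldsymbol\Phi\mathbf c\|^2+\|\mathbf c-\boldsymbol\Phi^*\boldsymbol\Phi\mathbf c\|^2. \tag{18}$$
By (18) and the minimality in (4),
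$$\|\mathbf z'-(\Pi_s\mathbf z)'\|\le\|\boldsymbol\Phi_0^*\mathbf z'-\mathbf c_0\|\le\|\mathbf z-\mathbf x_0\|+\eta. \tag{19}$$
This proves near optimality.

Put $\mathbf x_s=\mathbf B\boldsymbol\Phi_0\mathbf c_0$. Identity (18) at $\mathbf v=\mathbf x_0'$ gives $\|\mathbf x_s-\mathbf x_0\|\le2^a\eta$ and $\|\mathbf c_0-\boldsymbol\Phi_0^*\boldsymbol\Phi_0\mathbf c_0\|\le\eta$. The first inequality in (19) then yields
$$\|\mathbf z'-(\Pi_s\mathbf z)'\|^2\le\|\mathbf z'-\mathbf x_s'\|^2+\eta^2. \tag{20}$$
Expanding a vector in the $O(d)$ columns of $\mathbf B\boldsymbol\Phi_0$ and applying the RIP to each column shows that $\|\mathbf M\|\le C\sqrt d$. Thus $\mathbf y=\mathbf M\mathbf x_s+\mathbf e_s$ with $\|\mathbf e_s\|\le\|\mathbf e\|+C\sqrt d\,\eta$.

Let $\mathbf h_i=\hat{\mathbf x}^i-\mathbf x_s$. In iteration $i$ we have $\mathbf z-\mathbf x_s=(\mathbf I-\mathbf M^*\mathbf M)\mathbf h_{i-1}+\mathbf M^*\mathbf e_s$. Expanding (20) gives
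$$\|\mathbf h_i'\|^2\le2\operatorname{Re}\big\langle(\mathbf I-\mathbf M^*\mathbf M)\mathbf h_{i-1}+\mathbf M^*\mathbf e_s,\ \mathbf B^{-1}\mathbf h_i'\big\rangle+\eta^2.$$
Both $\mathbf h_{i-1}$ and $\mathbf B^{-1}\mathbf h_i'$ are $2s$-sparse in $\mathbf E$. With $\delta=\delta_{4s}^{\mathbf E}$, the inner product has modulus at most $(\delta\|\mathbf h_{i-1}\|+\sqrt{1+\delta}\,\|\mathbf e_s\|)\|\mathbf h_i'\|$. Therefore $\|\mathbf h_i'\|\le2\delta\|\mathbf h_{i-1}\|+3\|\mathbf e_s\|+\eta$, and
$$\|\mathbf h_i\|\le\tfrac12\|\mathbf h_{i-1}\|+2^a(3\|\mathbf e_s\|+\eta).$$
Iterating gives $\|\hat{\mathbf x}^i-\mathbf x_0\|\le2^{-i}\|\mathbf x_0\|+6\cdot2^a\|\mathbf e\|+C\sqrt d\,\eta$. For large $C'$ this implies (10). □

*Proof of Theorem 4.3:* Put $C_3=1+2C_1C_2$. We first show that
$$\|\boldsymbol\Omega\mathbf h\|_1\le C_3\sqrt k\,\|\mathbf h\|\quad\Longrightarrow\quad\|\mathbf M\mathbf h\|\ge\tfrac12\|\mathbf h\|. \tag{21}$$
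Split $\mathbf c=\boldsymbol\Omega\mathbf h$ into blocks $\mathbf c_0,\mathbf c_1,\dots$ of $s$ entries in order of decreasing modulus. Then $\sum_{q\ge1}\|\mathbf c_q\|\le\|\mathbf c\|_1/\sqrt s$ and $\mathbf h=\sum_q\boldsymbol\Psi\mathbf c_q$. By the RIP,
$$\|\mathbf M\mathbf h\|\ge\sqrt{\tfrac12}\,\|\boldsymbol\Psi\mathbf c_0\|-\sqrt{\tfrac32}\sum_{q\ge1}\|\boldsymbol\Psi\mathbf c_q\|\ge\frac{\|\mathbf h\|}{\sqrt2}-\frac{2^{a+1}\|\mathbf c\|_1}{\sqrt s}.$$
This gives (21) once $s\ge100\cdot4^aC_3^2k$.

Mirsky's inequality for singular values states that $\|\mathbf X+\mathbf H\|_*\ge\sum_q|\sigma_q(\mathbf X)-\sigma_q(\mathbf H)|$. If $\operatorname{rank}\mathbf X\le r$, it implies
$$\|\mathbf X+\mathbf H\|_*\ge\|\mathbf X\|_*+\|\mathbf H\|_*-2\sqrt r\,\|\mathbf H\|_F.$$
By (15), for every $\mathbf h$,
$$\|L(\mathbf x_0+\mathbf h)\|_*\ge\|L\mathbf x_0\|_*+\|L\mathbf h\|_*-C_1\sqrt k\,\|\mathbf h\|. \tag{22}$$

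Take $\mathbf h=\hat{\mathbf x}-\mathbf x_0$. Comparing the objective (7) at $\hat{\mathbf x}$ and at $\mathbf x_0$ gives
$$\|L\mathbf h\|_*+4C_1\sqrt k\,\|\mathbf M\mathbf h\|\le C_1\sqrt k\,\big(\|\mathbf h\|+8\|\mathbf e\|\big).$$
If the premise of (21) holds, the second term on the left is at least $2C_1\sqrt k\|\mathbf h\|$. Otherwise the first term is at least that large, by (16). In both cases $\|\mathbf h\|\le8\|\mathbf e\|$. The measurement count follows from Section II and $n\le18^ad$. □

## V. Denoising and Sampling

The guarantees above concern adversarial noise. Gaussian noise is also reduced.

*Theorem 5.1:* Let $\mathbf M$ satisfy the RIP assumption of Theorem 4.3; for example, $\mathbf M=\mathbf I$. Let the real and imaginary parts of the entries of $\mathbf e$ be independent centered Gaussians of variance at most $\sigma^2$. Put $\tau=C\sigma\sqrt{k\log(ed/k)}$, and let $\hat{\mathbf x}$ minimize
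$$\tfrac12\|\mathbf y-\mathbf M\mathbf x\|^2+\frac{2C_2\tau}{\sqrt k}\|L\mathbf x\|_*.$$
With probability at least $1-(k/ed)^k$, for all $\mathbf x_0\in\Sigma_k(w)$,
$$\|\hat{\mathbf x}-\mathbf x_0\|^2\le C\sigma^2k\log(ed/k). \tag{23}$$

*Proof:* The projection of $\mathbf e$ onto the span of $k$ fixed columns of $\mathbf M\boldsymbol\Psi$ has norm above $\sigma(\sqrt{2k}+u)$ with probability at most $e^{-u^2/2}$. Take a union bound over the at most $(en/k)^k$ supports and use the RIP. With the stated probability, $|\langle\mathbf e,\mathbf M\boldsymbol\Psi\mathbf c\rangle|\le\tau\|\mathbf c\|$ for all $k$-sparse $\mathbf c$.

Let $\mathbf h=\hat{\mathbf x}-\mathbf x_0$. Splitting $\boldsymbol\Omega\mathbf h$ into sorted blocks of size $k$ and using (16),
$$|\langle\mathbf e,\mathbf M\mathbf h\rangle|\le\tau\|\mathbf h\|+\frac{C_2\tau}{\sqrt k}\|L\mathbf h\|_*.$$
Optimality of $\hat{\mathbf x}$ and (22) now give
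$$\tfrac12\|\mathbf M\mathbf h\|^2+\frac{C_2\tau}{\sqrt k}\|L\mathbf h\|_*\le C_3\tau\|\mathbf h\|.$$
By (16), the premise of (21) holds. Hence $\|\mathbf h\|^2/8\le C_3\tau\|\mathbf h\|$, which proves (23). □

For $\mathbf M=\mathbf I$ and $w\equiv1$, the model contains all vectors that are $k$-sparse in the DFT basis, so (23) has the minimax order. This removes the extra logarithmic factors in [13] and holds in any fixed dimension.

Exponential sums can also be recovered from individual entries.

*Theorem 5.2:* Let $w\equiv1$. Draw $m\ge Ck\log^{a+3}(2d)$ independent grid points from the distribution
$$\pi(t)=Z^{-1}\prod_{q=1}^a\frac1{\min(t_q,\,d_q+1-t_q)},$$
where $Z$ is the normalizing constant. Let $\mathbf M\mathbf x$ list the values $x(t)/\sqrt{m\pi(t)}$ at these points. With probability at least $1-1/d$, (11) holds for all $\mathbf x_0\in\Sigma_k(1)$ and all $\mathbf e$.

*Proof:* We use [20, Theorem 1.1], which reads as follows, with absolute constants. Let $\mathbf v_1,\dots,\mathbf v_m$ be independent copies of a random $\mathbf v\in\mathbb C^n$ with $\|\mathbf v\|_\infty^2\le Z$. Let $T$ be contained in the $\ell_1$-ball of radius $\sqrt s$. If $0<\delta<c$ and $m\ge C\delta^{-2}sZ\log(en)\log^2(sZ/\delta)$, then with probability at least $1-2e^{-\delta^2m/(sZ)}$,
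$$\sup_{\mathbf c\in T}\Big|\frac1m\sum_i|\langle\mathbf c,\mathbf v_i\rangle|^2-\mathbb E|\langle\mathbf c,\mathbf v\rangle|^2\Big|\le C\delta\Big(1+\sup_{\mathbf c\in T}\mathbb E|\langle\mathbf c,\mathbf v\rangle|^2\Big).$$

For $w\equiv1$ each axis is a single piece and $\boldsymbol\Psi=\boldsymbol\Phi$. A bell is non-zero at $t_q$ only if $\min(t_q,d_q+1-t_q)\le2\ell<P$. By (3), every entry in row $t$ of $\boldsymbol\Psi$ has squared modulus at most $Z\pi(t)$. Also $Z\le C\log^a(2d)$.

Let $\mathbf v$ be the conjugate of that row divided by $\sqrt{\pi(t)}$, with $t\sim\pi$. Take $s=C_3^2k$ and
$$T=\{\boldsymbol\Omega\mathbf h:\ \|\mathbf h\|=1,\ \|\boldsymbol\Omega\mathbf h\|_1\le\sqrt s\}.$$
Then $\langle\boldsymbol\Omega\mathbf h,\mathbf v\rangle=h(t)/\sqrt{\pi(t)}$ has second moment one. Choosing $\delta$ to be a small constant gives (21), which is the only property of $\mathbf M$ used to derive (11). □

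## VI. Conclusion

For exponentials under a separable log-concave window, arbitrary redundancy changes the cost of signal recovery by at most a constant factor. All sparse signals are compressible in one frame, thresholding in that frame supplies the projection that SSIHT needs, and a convex program attains the measurement and denoising rates of an orthonormal basis.

The problem for an arbitrary dictionary is not settled here. Curvelets and unions of Gaussian Gabor dictionaries of different widths are not covered. For concatenations such as spikes and sinusoids, our measurement bound is quadratic in the sparsity.

## References

[1] R. Giryes and M. Elad, "Iterative hard thresholding with near optimal projection for signal recovery," in *Proc. SampTA*, 2013.

[2] M. A. Davenport, D. Needell, and M. B. Wakin, "Signal space CoSaMP for sparse recovery with redundant dictionaries," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

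[3] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

[4] R. Giryes and D. Needell, "Greedy signal space methods for incoherence and beyond," *Appl. Comput. Harmon. Anal.*, vol. 39, 2015.

[5] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[6] S. Foucart, "Dictionary-sparse recovery via thresholding-based algorithms," *J. Fourier Anal. Appl.*, vol. 22, 2016.

[7] F. Krahmer, D. Needell, and R. Ward, "Compressive sensing with redundant dictionaries and structured measurements," *SIAM J. Math. Anal.*, vol. 47, 2015.

[8] R. Gribonval and M. Nielsen, "The restricted isometry property meets nonlinear approximation with redundant frames," *J. Approx. Theory*, vol. 165, 2013.

[9] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

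[10] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

[11] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. FOCS*, 2016.

[12] Z. Song, B. Sun, O. Weinstein, and R. Zhang, "Quartic samples suffice for Fourier interpolation," in *Proc. FOCS*, 2023.

[13] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv preprint, 2024.

[14] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[15] R. Rochberg, "Toeplitz and Hankel operators on the Paley–Wiener space," *Integral Equations Operator Theory*, vol. 10, 1987.

[16] S. Janson, J. Peetre, and R. Rochberg, "Hankel forms and the Fock space," *Rev. Mat. Iberoamericana*, vol. 3, 1987.

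[17] I. Daubechies, A. Grossmann, and Y. Meyer, "Painless nonorthogonal expansions," *J. Math. Phys.*, vol. 27, 1986.

[18] R. R. Coifman and M. V. Wickerhauser, "Entropy-based algorithms for best basis selection," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[19] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, 2021.
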